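# How Short Can the Prescribed Time Be? Two-Sided Local Bounds for Passive Extremum Seeking Target Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The target controller of prescribed-time dual-mode extremum seeking is a passive feedback of the Lie derivative of the cost. We ask how soon passive feedback can reach the optimum when the plant has fewer inputs than states. For plants that are passive with the cost as storage function, and for differentiable controllers, the local answer is governed by one number $\Theta$, computed from the linearization by a semidefinite program. Reducing the excess cost to a fraction $\varepsilon$ of its initial value takes at least $\Theta(1-\sqrt\varepsilon)/(1+\sqrt\varepsilon)$, whatever the order and gains of the controller. A time-invariant passive controller does it in any time greater than $2\Theta\log(2/\varepsilon)$. If the linearization is lossless, the least time needed to bring its state exactly to the optimum lies between $\Theta$ and $5.4\,\Theta$. The constants do not depend on the plant or its order. The upper bounds use the linearized model. For an oscillator whose frequency is only known to be at least $\omega$, the best fraction that linear passive feedback can guarantee at time $T$ is $\operatorname{sech}^2(\omega T)$.

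## 1. Introduction

Extremum seeking control (ESC) optimizes a measured cost in real time (Krstić and Wang, 2000). Dual-mode ESC improves its transient by applying proportional and integral action to an estimate of $L_gh$, the derivative of the cost along the input direction (Guay, 2016). One first designs a *target controller*, which has access to $L_gh$, and then imitates it with a dither signal.

Prescribed-time control uses gains that diverge at a deadline chosen by the user (Song et al., 2017; Krishnamurthy et al., 2020). Yilmaz et al. (2024) obtain unbiased prescribed-time ESC for static maps. Waterman et al. (2024) put such gains into the dual-mode controller in order to treat dynamical plants.

Their analysis assumes that $|L_gh|^2$ dominates the excess cost. This requires as many inputs as states, whereas both of their simulation examples have two states and one input. Their target controller is also passive, despite its unbounded gains. This leads to the question studied here: *without full actuation, which deadlines can passive feedback meet?*

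Known limits of prescribed-time control concern other resources. Shakouri (2022) shows that gains must diverge, and Aldana-López et al. (2023) study noise. Abdel Aal et al. (2026) find the best accuracy under a gain budget, but their floor vanishes when the gains are unrestricted. Work on peaking and on fast controls describes how transients or inputs grow as a fixed plant is driven faster (Sussmann and Kokotović, 1991; Seidman, 1988). The closest result we know is due to Ghisi et al. (2016). For individually damped oscillators with frequencies $\lambda_j$, they show that a common pulsating damping achieves any energy reduction in time $\frac\pi2\sum_j\lambda_j^{-1}$. We know of no estimate of the least time that is two-sided for every passive plant, with constants independent of the order.

We give such an estimate in terms of a characteristic time $\Theta$. Theorem 6 is a lower bound for all differentiable passive controllers. Theorem 9 matches it with a time-invariant controller, up to a factor that depends only on the accuracy. For a hundredfold reduction of the excess cost, unbounded gains save less than a factor of ten in time. Theorem 12 locates the least time for exact convergence of a lossless linearization between $\Theta$ and $5.4\,\Theta$.

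These results concern target controllers without dither, and they are local for nonlinear plants. The lower bounds hold even when the model is known. The matching designs have the order of the plant and use its linearization and optimal input.

Several tools are borrowed. Averaging Gram matrices to obtain a semidefinite lower bound parallels the quantum adversary method (Belovs and Yolcu, 2023). Observer-based passive controllers appear in Lozano-Leal and Joshi (1988) and Geromel and Gapski (1997). The exact design uses Russell's combination of forward and backward decay (Russell, 1978) and the standard dilation of a contraction semigroup. Complete transfer through a time-varying lossless coupling is an idea found in Cirac et al. (1997).

Section 2 states the problem. Section 3 gives the lower bound and a controller, and Section 4 proves the upper bounds. Section 5 treats four examples, and Section 6 concludes.

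## 2. Problem Formulation

The plant is
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, a scalar cost $y$, and smooth $f,g,h$. We write $z=(L_gh)^\top$. Vector norms are Euclidean and matrix norms are spectral.

**Assumption 1.** The cost has a local minimum $h^*$ at $x^*$ with positive definite Hessian, and $f(x^*)+g(x^*)u^*=0$ for some $u^*$.

**Assumption 2.** For some $k\ge0$, the inequality $L_fh+L_gh\,u^*-k|z|^2\le0$ holds near $x^*$.

Assumption 2 follows from the dissipation assumption of Waterman et al. (2024) on setting $u=u^*$. Fix $u^*$ and $k$, and introduce a new input $v$ by
$$u=u^*-kz+v,\qquad\text{so that}\qquad \dot y\le z^\top v.\tag{2}$$
Choose affine coordinates in which $x^*=0$ and the Hessian is $I$. The linearization is then
$$\dot x=Ax+Bv,\qquad z=B^\top x,\qquad R:=-\tfrac12(A+A^\top)\succeq0.\tag{3}$$
We call it *lossless* if $R=0$. Let $\Pi$ be the orthogonal projector onto $\ker B^\top$.

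**Remark 3.** The condition $\beta_1(h-h^*)\le|L_gh|^2$ of Waterman et al. (2024) gives $\frac{\beta_1}{2}|x|^2\le|B^\top x|^2$ to second order. It therefore forces $\Pi=0$ and $m\ge n$. We do not impose it.

A *regular controller* on $[0,T)$ is a finite-dimensional system
$$\dot w=\varphi(t,x,w),\qquad v=\psi(t,x,w),\qquad w(0)=0,\tag{4}$$
where $\varphi$ and $\psi$ vanish at $(x,w)=0$ and are $C^1$ in $(x,w)$. These maps and their Jacobians are continuous, apart from jumps at finitely many times in each compact subinterval of $[0,T)$. No bound is imposed as $t\to T$.

The controller has *budget* $\beta\ge0$ if, for each $t<T$,
$$\int_0^t z^\top v\,ds\le\beta\,(h(x_0)-h^*)\tag{5}$$
for all initial states $x_0$ close enough to $0$. It is *passive* if it has budget $0$. By (2), a passive controller keeps the cost at or below its initial value.

**Lemma 4.** *Let $k_P\ge k$ and $k_I>0$ be $C^1$ on $[0,T)$, with $k_I$ nondecreasing. Then the dual-mode controller*
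$$u=-k_P(t)z+\hat u,\qquad\dot{\hat u}=-k_I(t)z,\qquad\hat u(0)=u^*,\tag{6}$$
*is regular and passive.*

*Proof.* With $w=\hat u-u^*$, the controller has the form (4), and $v=-(k_P-k)z+w$. The function $S=|w|^2/(2k_I)$ satisfies $\dot S\le-z^\top w\le-z^\top v$ and $S(0)=0$. Integration gives (5) with $\beta=0$. ∎

The target controller of Waterman et al. (2024) has $k_P=k(1+\mu)$ and $k_I=k\mu/\tau_I$, where $\mu=T^2/(T-t)^2$. Our lower bounds thus apply to it even when its integral mode starts at the correct value.

For a regular controller, let $\Phi(t)$ and $U(t)$ be the derivatives of $x(t)$ and $v(t)$ with respect to $x_0$, at $x_0=0$. Then
$$\dot\Phi=A\Phi+BU,\qquad\Phi(0)=I.\tag{7}$$
The local worst-case cost ratio is
$$\rho(t)=\limsup_{x_0\to0}\frac{h(x(t))-h^*}{h(x_0)-h^*}=\|\Phi(t)\|^2,$$
and we set $\rho(T)=\liminf_{t\uparrow T}\rho(t)$. Any estimate $y(t)-h^*\le r(t)(y(0)-h^*)$ that holds near the optimum must have $r(t)\ge\rho(t)$ for $t<T$.

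**Lemma 5.** *A regular controller with budget $\beta$ satisfies, for $t<T$,*
$$\Phi^\top\Phi+2\int_0^t\Phi^\top R\Phi\,ds\preceq(1+\beta)I.\tag{8}$$

*Proof.* The quadratic terms of (5) in $x_0$ give $\int_0^t(\Phi^\top BU+U^\top B^\top\Phi)\,ds\preceq\beta I$. By (7), the integrand equals $\frac{d}{ds}(\Phi^\top\Phi)+2\Phi^\top R\Phi$. ∎

Let $\rho^*(T)$ be the infimum of $\rho(T)$ over regular passive controllers. Our objective is to determine the least prescribed times
$$T_\varepsilon=\inf\{T>0:\rho^*(T)\le\varepsilon\},\qquad0\le\varepsilon<1.$$

## 3. Passive Controllers

### 3.1 Characteristic timescale

For symmetric $\Gamma$, let $\mathcal Q(\Gamma)=A\Gamma+\Gamma A^\top+2\Gamma R\Gamma$. Define $\Theta\in[0,\infty]$ as the infimum of the numbers $\vartheta>0$ for which
$$0\preceq\Gamma\preceq I,\qquad\Pi\,\mathcal Q(\Gamma)\,\Pi\preceq-\vartheta^{-1}\Pi\tag{9}$$
has a solution. By a Schur complement, (9) is a linear matrix inequality in $(\Gamma,\vartheta^{-1})$.

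If $\Pi=0$, then $\Theta=0$. Otherwise $\mathcal Q(\Gamma)\succeq-2\|A\|I$ gives $\Theta\ge1/(2\|A\|)$. Thus $\Theta$ vanishes exactly when the linearization is fully actuated.

### 3.2 Lower bound on the prescribed time

**Theorem 6.** *Let Assumptions 1 and 2 hold.*

*(i) For $0<T\le\Theta$,*
$$\rho^*(T)\ge\Big(\frac{\Theta-T}{\Theta+T}\Big)^2,$$
*where the right side is $1$ if $\Theta=\infty$.*

*(ii) If a regular controller with budget $\beta$ achieves $\rho(T)=0$, then $T\ge\Theta/(1+\beta)$.*

*Proof.* Take a regular controller with budget $\beta$ and a number $\delta>0$. Define
$$M(t)=(1+\beta+\delta)I-2\int_0^t\Phi^\top R\Phi\,ds,\qquad\Gamma(t)=\Phi M^{-1}\Phi^\top.$$
By (8), $M\succeq\Phi^\top\Phi+\delta I$. Hence
$$\Gamma(0)=\frac{I}{1+\beta+\delta},\qquad0\preceq\Gamma(t)\preceq\frac{\rho(t)}{\rho(t)+\delta}\,I.$$
We have $\frac{d}{dt}M^{-1}=2M^{-1}\Phi^\top R\Phi M^{-1}$ and $\Pi B=0$. Equation (7) therefore gives
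$$\Pi\dot\Gamma\Pi=\Pi\,\mathcal Q(\Gamma)\,\Pi,$$
in which the controller no longer appears.

Fix $t\in(0,T)$ and let $\bar\Gamma$ be the mean of $\Gamma$ over $[0,t]$. Then $0\preceq\bar\Gamma\preceq I$, and
$$\int_0^t\mathcal Q(\Gamma)\,ds-t\,\mathcal Q(\bar\Gamma)=2\int_0^t(\Gamma-\bar\Gamma)R(\Gamma-\bar\Gamma)\,ds\succeq0.$$
It follows that $t\,\Pi\mathcal Q(\bar\Gamma)\Pi\preceq\Pi(\Gamma(t)-\Gamma(0))\Pi$. By the definition of $\Theta$,
$$t\ge\Theta\Big(\frac1{1+\beta+\delta}-\frac{\rho(t)}{\rho(t)+\delta}\Big)\tag{10}$$
whenever the bracket is positive. Passing to the limit along a sequence that realizes $\rho(T)$ extends this to $t=T$.

If $\rho(T)=0$, let $\delta\to0$. This proves (ii), and also (i) in that case. If $\beta=0$ and $0<\rho(T)<1$, take $\delta=\sqrt{\rho(T)}$. Then (10) reads $T\ge\Theta(1-\delta)/(1+\delta)$, which rearranges to the bound in (i). The case $\rho(T)\ge1$ is immediate. ∎

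**Remark 7.** Part (ii) also covers controllers that are not passive, such as (6) with a low-pass filter on $z$. To achieve $\rho(T)=0$ they need a budget of at least $\Theta/T-1$.

For a linear plant with quadratic cost, a weaker bound needs no differentiability. Suppose that each vector of the standard basis is steered to $0$ at time $T$ by an input with $\int_0^tz^\top v\,ds\le0$ for all $t$. Take these trajectories as the columns of $\Phi$. The left side of (8) has trace at most $n$, so the proof applies with $\beta=n-1$ and gives $T\ge\Theta/n$.

### 3.3 Time-invariant design

Let $\Theta<\vartheta<\infty$. Take a solution of (9) for a value smaller than $\vartheta$ and move it slightly towards $I/2$. This gives $0\prec\Gamma\prec I$ with $\mathcal Q(\Gamma)+\vartheta^{-1}I$ negative definite on $\ker B^\top$. By Finsler's lemma, such a matrix becomes negative definite after a large multiple of $BB^\top$ is subtracted. Thus, for some $\ell>0$,
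$$\mathcal Q(\Gamma)-2\ell BB^\top\preceq-\vartheta^{-1}I.\tag{11}$$
With $W=I-\Gamma$, the proposed controller is
$$\dot w=Aw+Bv+\ell W^{-1}B(z-B^\top w),\qquad v=-\ell B^\top\Gamma^{-1}w.\tag{12}$$
It measures only $z$.

**Lemma 8.** *Let $q=\Gamma^{-1}w$ and $S=w^\top(\Gamma^{-1}-I)w$. For every signal $z$, the solutions of (12) satisfy*
$$\dot S\le-2z^\top v-\vartheta^{-1}|q|^2.\tag{13}$$
*In particular, with $w(0)=0$ the controller is passive on every plant.*

*Proof.* We have $(\Gamma^{-1}-I)w=q-w=Wq$ and $\ell B^\top q=-v$. Therefore
$$\begin{aligned}\dot S&=2(q-w)^\top(Aw+Bv)-2v^\top(z-B^\top w)\\&=2q^\top A\Gamma q+2q^\top\Gamma R\Gamma q-2\ell|B^\top q|^2-2z^\top v\\&=q^\top\big(\mathcal Q(\Gamma)-2\ell BB^\top\big)q-2z^\top v.\end{aligned}$$
Now (11) gives (13). Passivity follows from $S\ge0$ and $S(0)=0$. ∎

## 4. Convergence Analysis

**Theorem 9.** *Let Assumptions 1 and 2 hold, and let $\Theta<\vartheta<\infty$. Under (12), the linearized closed loop is exponentially stable and*
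$$\rho(t)\le\frac t\vartheta\,e^{1-t/\vartheta}\qquad\text{for all }t\ge\vartheta.\tag{14}$$

*Proof.* In the linearized loop, the error $e=x-w$ obeys $\dot e=(A-\ell W^{-1}BB^\top)e$. Substituting $W=I-\Gamma$ and $A+A^\top=-2R$ verifies the identity
$$WA+A^\top W+2WRW=\mathcal Q(\Gamma).$$
Together with (11), it gives $\frac d{dt}(e^\top We)\le-\vartheta^{-1}|e|^2$.

For $c>0$, consider the positive definite function
$$V=|x|^2+S+c\,e^\top We.$$
Since $\frac d{dt}|x|^2\le2z^\top v$, Lemma 8 yields
$$\dot V\le-\vartheta^{-1}\big(|q|^2+c|e|^2\big).$$
On the other hand, $x=e+\Gamma q$ and Young's inequality give
$$\begin{aligned}V&=(e+q)^\top\Gamma(e+q)+(1+c)\,e^\top We\\&\le(1+c)|e|^2+(1+c^{-1})|q|^2=\frac{1+c}{c}\big(|q|^2+c|e|^2\big).\end{aligned}$$
Hence $\dot V\le-\frac{c}{(1+c)\vartheta}V$, which proves stability. If $w(0)=0$, then $V(0)\le(1+c)|x_0|^2$, and so
$$\rho(t)\le(1+c)\exp\Big(-\frac{c\,t}{(1+c)\vartheta}\Big).\tag{15}$$
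The controller does not depend on $c$. For $t>\vartheta$, the choice $1+c=t/\vartheta$ gives (14), and $t=\vartheta$ follows by continuity. ∎

**Corollary 10.** *Under Assumptions 1 and 2, for $0<\varepsilon<1$,*
$$\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\,\Theta\;\le\;T_\varepsilon\;\le\;2\,\Theta\log\frac2\varepsilon.$$
*The upper bound remains valid if only time-invariant controllers that measure $z$ are allowed.*

*Proof.* Use Theorem 6(i) for the lower bound. For the upper bound, take $c=1$ in (15) and let $\vartheta\downarrow\Theta$. ∎

For example, a hundredfold reduction takes at least $\frac9{11}\Theta$ with any regular passive controller. By (14), a time-invariant one achieves it within $7.7\,\Theta$.

### 4.1 Exact convergence for lossless plants

When $R=0$, the logarithm in Corollary 10 can be removed. Call a continuous matrix function a *trajectory* if it solves $\dot\Xi=A\Xi+BU$ for some bounded, piecewise continuous $U$. Time shifts, sums, continuous concatenations and right multiplication by constant matrices all preserve trajectories.

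**Lemma 11.** *Let $R=0$, $\Theta<\vartheta<\infty$ and $d=2.69\,\vartheta$. There is a trajectory on $[0,2d]$ with $\Xi(0)=I$, $\Xi(2d)=0$ and $\|\Xi(t)\|\le1$ throughout.*

*Proof.* Let $\mathcal A$ be the matrix of the loop (3), (12) in the coordinates $(x,(\Gamma^{-1}-I)^{1/2}w)$. It is Hurwitz by Theorem 9, and $\mathcal A+\mathcal A^\top\preceq0$ by (13). Put $E=[I\;\;0]^\top$ and
$$F(t)=E^\top e^{\mathcal At}E,\qquad F(-t)=F(t)^\top\qquad(t\ge0).$$
The upper left block of $\mathcal A$ is $A$. Its upper right block has the left factor $B$, and its lower left block has the right factor $B^\top$. Hence, for $t\ge0$,
$$\dot F=AF+BU_1=FA+U_2B^\top$$
with smooth $U_1,U_2$. Since $A^\top=-A$, transposing the second expression shows that $F$ is also a trajectory for negative times.

Let $N=(-\mathcal A-\mathcal A^\top)^{1/2}$, so that $\int_0^\infty e^{\mathcal Ar}N^2e^{\mathcal A^\top r}dr=I$. Define operators from $L^2(\mathbb R;\mathbb R^{2n})$ to $\mathbb R^n$ by
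$$\Psi(t)\xi=\int_{-\infty}^tE^\top e^{\mathcal A(t-r)}N\xi(r)\,dr.$$
Then $\Psi(t)\Psi(s)^*=F(t-s)$ for all $s,t$. In particular, $\|\Psi(t)\|=1$ and $\|F(t)\|\le1$.

Set $C=F(d)$. By (14), $\|C\|^2\le2.69\,e^{-1.69}<\frac12$. The trajectory
$$G(t)=\big(F(t)-F(t-d)C\big)(I-C^\top C)^{-1}$$
satisfies $G(0)=I$ and $G(d)=0$. It equals $\Psi(t)Z$, where
$$Z=\big(\Psi(0)^*-\Psi(d)^*C\big)(I-C^\top C)^{-1}.$$
Expanding gives $Z^*Z=(I-C^\top C)^{-1}\preceq2I$. Thus $\|G(t)C\|\le1$. Take $\Xi=F$ on $[0,d]$ and $\Xi(t)=G(t-d)C$ on $[d,2d]$. ∎

It remains to generate such a trajectory by passive feedback of $z$. We use a bank of $n$ integral modes:
$$\dot w=-\kappa(t)z,\qquad v=\kappa(t)^\top w,\qquad w(0)=0.\tag{16}$$
This controller is passive for every gain $\kappa(t)\in\mathbb R^{n\times m}$, because $\frac d{dt}|w|^2=-2z^\top v$.

**Theorem 12.** *Let Assumptions 1 and 2 hold, with $R=0$ and $0<\Theta<\infty$. Then*
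$$\Theta\le T_0\le5.4\,\Theta.$$
*More precisely, for every $T\ge5.4\,\Theta$ there is a bounded, piecewise continuous $\kappa$, equal to zero after $T$, for which (16) gives $\Phi(t)=0$ for all $t\ge T$. Consequently $|x(T)|=O(|x_0|^2)$. If the plant is linear and the cost is quadratic, then $x(t)=x^*$ for all $t\ge T$ and every initial state.*

*Proof.* The lower bound follows from Theorem 6(i). For the construction, choose $\vartheta>\Theta$ with $t_1:=T-5.38\,\vartheta>0$, and take $\Xi$ from Lemma 11.

*Step 1: a strictly contracting trajectory.* Let $\dot P=(A-t^2BB^\top)P$ with $P(0)=I$. Then
$$I-P^\top P=2\int_0^ts^2P^\top BB^\top P\,ds.\tag{17}$$
This matrix is positive definite for $t>0$. Indeed, if $B^\top P(s)a=0$ on $[0,t]$, then $P(s)a=e^{As}a$ there, and $B^\top e^{As}a$ vanishes identically by analyticity. So $(e^{As}a,0)$ is a solution of constant norm of the stable loop (3), (12), which forces $a=0$.

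Define $\Phi=P$ on $[0,t_1]$ and $\Phi(t)=\Xi(t-t_1)P(t_1)$ on $[t_1,T]$. This is a trajectory, with some input $U$. It satisfies $\Phi(T)=0$ and $\|\Phi(t)\|<1$ on $(0,T]$. Hence $D=I-\Phi^\top\Phi$ is positive definite on $(0,T]$, and
$$\dot D=-U^\top B^\top\Phi-\Phi^\top BU,\qquad D(0)=0,\qquad D(T)=I.$$

*Step 2: the gain.* On $(0,T]$, solve the linear equation
$$\dot\Lambda=-\Lambda D^{-1}U^\top B^\top\Phi,\qquad\Lambda(T)=I,$$
and set $\kappa=\Lambda D^{-1}U^\top$. Both $\Lambda^\top\Lambda$ and $D$ solve
$$\dot Y=-YD^{-1}U^\top B^\top\Phi-\Phi^\top BUD^{-1}Y,\qquad Y(T)=I,$$
so they coincide. It follows that
$$\Lambda(0+)=0,\qquad\dot\Lambda=-\kappa B^\top\Phi,\qquad\kappa^\top\Lambda=U,\qquad\kappa^\top\kappa=UD^{-1}U^\top.\tag{18}$$

*Step 3: boundedness near $t=0$.* The components of $\zeta(s)=B^\top P(s)a$, for $a\in\mathbb R^n$, span a finite-dimensional space of analytic functions. This space has a basis $\zeta_j(s)=s^{d_j}(1+O(s))$ with distinct exponents $d_j$. As $t\to0$, the functions $t^{-d_j}\zeta_j(tr)$ converge uniformly on $r\in[0,1]$ to the independent monomials $r^{d_j}$. Their Gram matrices for the measure $r^2dr$ are therefore uniformly positive definite for small $t$. Thus there is a constant $c_0$ such that
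$$|\zeta(t)|^2\le c_0\,t^{-3}\int_0^ts^2|\zeta(s)|^2ds$$
for all $a$ and all small $t$.

On $[0,t_1]$ we have $Ua=-t^2\zeta$, so (17) gives $|U(t)a|^2\le\frac12c_0t\,a^\top D(t)a$. By (18),
$$\|\kappa(t)\|^2=\|UD^{-1/2}\|^2\le\tfrac12c_0t.$$
Hence $\kappa$ is bounded and extends continuously by $\kappa(0)=0$.

By (18), $(\Phi x_0,\Lambda x_0)$ is the unique solution of (3), (16) starting from $(x_0,0)$. Setting $\kappa=0$ after $T$ keeps its first component at zero. For the nonlinear plant, $x_0\mapsto x(T)$ is smooth near $0$ with derivative $\Phi(T)=0$, which gives the quadratic estimate. ∎

Bounded gains do not conflict with Shakouri (2022) or Abdel Aal et al. (2026), whose results concern the whole closed-loop state. In the linear loop above, $w(T)=x_0$: the initial error has been moved into the controller.

## 5. Case Studies

All four examples are solved analytically. In the last three, $h=|x|^2/2$, $u^*=0$ and $k=0$.

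### 5.1 A nonlinear system with two states

The first example of Waterman et al. (2024) is
$$\dot x_1=-x_1+x_2^2,\qquad\dot x_2=-x_1+x_2+u,\qquad y=1+x_1^2+x_2^2,$$
with $k=25$ and $T=5$. Here
$$A=\begin{bmatrix}-1&0\\-1&-49\end{bmatrix},\qquad R=\begin{bmatrix}1&1/2\\1/2&49\end{bmatrix}\succ0,\qquad\Pi=e_1e_1^\top.$$
With $\gamma=\Gamma e_1$, we have $e_1^\top\mathcal Q(\Gamma)e_1=-2\gamma_1+2\gamma^\top R\gamma$. Its minimum is $-98/195$, attained at $\gamma=(98,-1)^\top/195$. The matrix $\Gamma=\gamma\gamma^\top/\gamma_1$ lies between $0$ and $I$. Hence $\Theta=195/98$, and the simulated deadline is about $2.5\,\Theta$.

For every regular controller, the first row of $\Phi(t)$ is $(e^{-t},0)$. Thus $T_\varepsilon\ge\frac12\log(1/\varepsilon)$ and $T_0=\infty$. The logarithm in Corollary 10 cannot be removed for general passive plants.

### 5.2 A transport loop

This example shows that the threshold $T=\Theta$ is sharp. Let $n=2N+1\ge3$. The states are the real trigonometric polynomials $p(s)$ of period $1$ and degree at most $N$, with the $L^2(0,1)$ norm. Let $Ap=-p'$ and $B^\top p=p(0)/\sqrt n$.

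The vectors $b_j=e^{-Aj/n}B$, $0\le j<n$, are shifted Dirichlet kernels and form an orthonormal basis. A pulse $v=-Kz$ of duration $K^{-1/2}$ has a transition matrix that tends to $\Pi$ as $K\to\infty$. Pulses at the times $j/n$ therefore give
$$\Phi(1)\to e^{A}\prod_j(I-b_jb_j^\top)=0.$$
Hence $\Theta\le T_0\le1$.

Now fix $L<1$ and a smooth periodic function $\phi$ of unit norm that vanishes on $[-L,0]$. Let $\phi_N$ be its Fourier truncation, and set $\eta(t)=e^{At}\phi_N$ and $\xi=\Pi\eta$. On $[0,L]$, both $B^\top\eta$ and $B^\top A\eta$ tend to zero faster than any power of $N$, while $\|A\|=2\pi N$. Thus
$$\dot\xi-A\xi=ABB^\top\eta-BB^\top A\eta\to0$$
uniformly on $[0,L]$.

For any passive controller, $x=\Phi\phi_N$ satisfies $|x|\le1$ and $\frac d{dt}(\xi^\top x)=(\dot\xi-A\xi)^\top x$. Since $\xi(0)^\top x(0)\to1$ and $|\xi|\le1$, we obtain $\rho^*(L)\to1$. Theorem 9 then forces $\liminf_N\Theta\ge L$.

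Consequently $\Theta\to1$ and $T_0\to1$, and $\rho^*$ tends to a step from $1$ to $0$ at $T=1$. No positive lower bound of the kind in Theorem 6(i) holds at a fixed multiple of $\Theta$ greater than one. Likewise, no reduction uniform over all plants is possible at a fixed multiple smaller than one.

### 5.3 A chain actuated at one end

Let $n\ge2$, $B=e_n$ and $(Ax)_j=x_{j-1}-x_{j+1}$, omitting terms with indices outside $1,\dots,n$. This is a uniform mass–spring chain in energy coordinates. We show that
$$n^2/40\le\Theta\le n^2,$$
so that $T_0$ grows quadratically with the length of the chain.

Since $R=0$, the substitution $X=\vartheta(\Gamma-I/2)$ gives
$$\Theta=\inf\{2\|X\|:\ X=X^\top,\ \Pi(AX-XA)\Pi\preceq-\Pi\}.$$
For the upper bound, take $X_{jl}=\frac12\min(j,l)\sin(\pi|j-l|/2)$. For $j,l<n$,
$$(AX-XA)_{jl}=X_{j-1,l}-X_{j+1,l}+X_{j,l-1}-X_{j,l+1}=-\delta_{jl}.$$
Each entry of $X$ is at most $n/2$ in modulus, so $2\|X\|\le n^2$.

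For the lower bound, let $\xi_j=\mathrm i^{-j}\sin^2(\pi j/n)$. Then $\Pi\xi=\xi$ and $|\xi|^2\ge n/4$. Up to unimodular factors, the entries of $(A-2\mathrm iI)\xi$ are second differences of $\sin^2(\pi j/n)$, except for the last, which is $\sin^2(\pi/n)$. All are at most $2\pi^2/n^2$ in modulus. Replacing $A$ by $A-2\mathrm iI$ does not change the commutator, so every feasible $X$ satisfies
$$|\xi|^2\le-\xi^*(AX-XA)\xi\le2\|X\|\,|\xi|\,|(A-2\mathrm iI)\xi|.$$
This gives $2\|X\|\ge n^2/(4\pi^2)\ge n^2/40$.

### 5.4 An oscillator of unknown frequency

Consider
$$\dot x_1=\lambda x_2,\qquad\dot x_2=-\lambda x_1+v,\qquad z=x_2.$$
For known $\lambda>0$, (9) gives $\Theta=1/\lambda$. The two damping pulses of Ghisi et al. (2016), placed a quarter period apart, give $T_0\le\pi/(2\lambda)$. Equality holds because passivity implies $|\dot\Phi_{11}|\le\lambda(1-\Phi_{11}^2)^{1/2}$. The next result shows that some knowledge of the model is essential in Theorem 12.

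**Proposition 13.** *Let $\omega,T>0$. Consider the regular linear controllers from $z$ to $v$ that do not depend on $\lambda$ and satisfy $\int_0^tzv\,ds\le0$ for every continuous signal $z$ and every $t<T$. Over this class,*
$$\inf\ \sup_{\lambda\ge\omega}\rho_\lambda(T)=\operatorname{sech}^2(\omega T).$$

*Proof.* For the lower bound, start from $x_0=e_1$ and allow $\lambda$ to be complex. Then
$$\tfrac d{dt}|x|^2\le2|\operatorname{Im}\lambda|\,|x|^2+2\operatorname{Re}(\bar zv).$$
Passivity applies separately to real and imaginary parts, so Gronwall's inequality gives $|x(t)|\le e^{t|\operatorname{Im}\lambda|}$.

Since $\dot x_1=\lambda x_2$, the limit $a(\lambda)=\lim_{t\uparrow T}x_1(t)$ exists locally uniformly in $\lambda$. It is entire, has exponential type at most $T$, and is real on $\mathbb R$. It is even, as one sees by changing the sign of $(x_2,w)$, and $a(0)=1$. Hence $b(s)=a(\sqrt{s^2+\omega^2})$ is entire of type at most $T$. On $\mathbb R$ it is real and bounded by $M=\sup_{\lambda\ge\omega}\rho_\lambda(T)^{1/2}$.

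The Duffin–Schaeffer inequality states that any such function satisfies $|b(\mathrm ir)|\le M\cosh(Tr)$ for real $r$ (Boas, 1954, Section 6.2). As $b(\mathrm i\omega)=1$, we obtain $M\ge\operatorname{sech}(\omega T)$.

For the upper bound, use the continuous-time form of the classical Chebyshev iteration, $v=-2\omega\tanh(\omega t)z$. Direct substitution gives
$$\Phi_{11}(t)=\frac{\cos\big(t\sqrt{\lambda^2-\omega^2}\big)}{\cosh(\omega t)}.$$
Run this law for a time $T-2\delta$, between two pulses $v=-Kz$ of duration $\delta$. We claim that each pulse has transition matrix $\operatorname{diag}(p,0)+o(1)$ as $K\to\infty$, uniformly in $\lambda$, with $|p|\le1$.

In the time $s=Kt$, and with $\nu=\lambda/K$, we have $x_2''+x_2'+\nu^2x_2=0$. Take a unit initial state. For $\nu\ge1$, the explicit solution is uniformly $O(e^{-s/2})$. For $\nu\le1$, the function
$$H=(x_2+x_2')^2+(x_2')^2+2\nu^2x_2^2$$
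satisfies $H'=-2(x_2')^2-2\nu^2x_2^2$. Also $\int_0^\infty x_2^2\,ds\le\frac12$. So $H$ is nonincreasing with a uniformly bounded integral, and $x_2^2\le2H=O(1/s)$. The second row of the transition matrix thus tends to zero uniformly. Its two off-diagonal entries are opposite, which proves the claim.

All three transition matrices are contractions, so
$$\sup_{\lambda\ge\omega}\|\Phi(T)\|\le\operatorname{sech}(\omega(T-2\delta))+o(1).$$
Let $K\to\infty$ and then $\delta\to0$. ∎

## 6. Conclusion

For an underactuated plant under differentiable passive feedback, the prescribed time cannot be chosen freely. Near the optimum, one semidefinite program determines the least time for a given accuracy, up to factors that depend only on that accuracy, and a time-invariant controller is optimal up to those factors. For lossless linearizations, the same number determines the least time for exact convergence within a factor of $5.4$.

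The best possible factor lies between $\pi/2$ and $5.4$, and we have not determined it. Extending the bounds to the dithered loop and to general uncertainty classes also remains open.
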